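# On Optimal Coresets for Training a Classifier from Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end learning from crowds trains a classifier together with one confusion matrix per annotator. We determine how many annotations must be kept so that every classifier retains its loss, up to an additive error $\varepsilon$, once the matrices are fitted. For linear softmax classifiers with $d$ features, $K$ classes and $R$ annotators, the worst-case answer is

$$\tilde\Theta\Big(\frac{dK}{\varepsilon^2}+\frac{K^2}{\varepsilon}\min\Big\{R,\frac{dK}{\varepsilon^2}\Big\}\Big),$$

provided that $d$ and $1/\varepsilon$ are at least polylogarithmic in $K/\varepsilon$. In particular, $\tilde\Theta(dK^3/\varepsilon^3)$ annotations are necessary and sufficient for arbitrarily large crowds. The upper bound needs no regularization and no assumption on the annotators, and it extends to neural networks. The lower bound holds for every positively weighted subset, however it is computed. We also settle the binary problem with volume regularization, which was proposed as the way to make coresets exist. For every fixed positive coefficient, this regularizer raises the optimal size for large crowds from $\tilde\Theta(d/\varepsilon^3)$ to $\tilde\Theta(d/\varepsilon^4)$.

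## Introduction

Crowdsourced labels are noisy in ways that differ between annotators. A standard remedy is to pass the output of the classifier through an annotator-specific confusion matrix and to train both parts by Coupled Cross-Entropy Minimization (CCEM) (Rodrigues and Pereira 2018; Ibrahim, Nguyen, and Fu 2023). Both the data and the model then grow with the crowd.

Yang, Li, and Pedrycz, cited below as YLP, asked whether CCEM has a coreset smaller than the union of one coreset per annotator. They require the loss to be preserved for every classifier and every choice of matrices. They show that no compression is possible without regularization, and they state a size bound free of $R$ for norm and volume regularization. However, their requirement forces a coreset to keep a constant fraction of the annotators even with these regularizers (Remark 1).

Training needs less, because the matrices are fitted to the data. What selects the classifier is its *profile loss*, the CCEM loss minimized over the matrices. We call a weighted subset that preserves this loss a *training coreset*. This property is equivalent to being able to train on the subset under every penalty or constraint on the classifier (Proposition 1).

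Our main result is the optimal size of a training coreset, shown in Table 1. Without regularization there are three regimes. Up to about $d/(K\varepsilon)$ annotators cost no more than a single one. Each further annotator costs $K^2/\varepsilon$ annotations. Beyond $dK/\varepsilon^2$ annotators, the size stops growing.

| Objective | At most $R$ annotators | Any number of annotators |
|---|---|---|
| No regularizer, $K$ classes | $\frac{dK}{\varepsilon^2}+\frac{K^2}{\varepsilon}\min\{R,\frac{dK}{\varepsilon^2}\}$ | $dK^3/\varepsilon^3$ |
| Volume regularizer, $K=2$ | $\frac{d}{\varepsilon^2}+\frac{1}{\varepsilon^2}\min\{R,\frac{d}{\varepsilon^2}\}$ | $d/\varepsilon^4$ |

Table 1: Optimal sizes for linear classifiers, up to logarithmic factors.

Our contributions are the following.

- We prove that the number of annotators in a coreset and the number of annotations per annotator must multiply. No data-dependent choice of points or positive weights avoids the exponent 3 (Theorem 1).
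- We prove that volume regularization raises the exponent to 4. It creates two competing optimal matrices, and a small subset can always gain by choosing between them (Theorem 2).
- We match both bounds by a sampling algorithm that inspects neither features nor labels and applies to general classifier families (Theorem 3). For the regularized cost of YLP, it preserves the profile loss up to a factor $1\pm\varepsilon$ (Corollary 2).

## Related Works

**End-to-end Learning from Crowds.** Rodrigues and Pereira (2018) introduced the crowd layer. Tanno et al. (2019) added a trace regularizer, and Ibrahim, Nguyen, and Fu (2023) used volume regularization for identifiability. YLP brought coresets to this setting. The bias caused by fitting one nuisance parameter per group goes back to Neyman and Scott (1948).

**Coresets.** Regularized linear classification was treated by Tolochinsky, Jubran, and Feldman (2022) and Alishahi and Phillips (2024). Alishahi et al. (2026) obtained nearly optimal dimension-free sampling bounds. These models have no per-annotator parameters. The closest construction is that of Huang, Sudhir, and Vishnoi (2020) for clustered panel regression, under a boundedness assumption on the data. We borrow their two-stage sampling and their idea of keeping a per-group minimum inside the coreset objective. Coresets with an additive offset appear in Feldman, Schmidt, and Sohler (2013).

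**Nested Sampling.** Hu, Chen, and He (2020) proved upper bounds of order $d/\varepsilon^3$ and $d/\varepsilon^4$ for nested sample averages of smooth and Lipschitz functions of a conditional mean. Their hypotheses fail here: even for a hard classifier the profile loss is a conditional entropy, whose derivatives are unbounded. Our bias estimate combines the central condition (van Erven et al. 2015) with the volume argument of Blum and Kalai (1999) for universal portfolios. The main new ingredients are the lower bounds, which apply to all weighted subsets and not only to a given sampler.

## Preliminaries

### End-to-end Learning from Crowds

**Notation.** Classes and labels are numbered $0,\dots,K-1$. An annotation $(r,x,y)$ consists of an annotator, a feature vector and a label. The dataset $P$ has $M$ annotations, each of weight $1/M$, from at most $R$ annotators. In a subset $Q$ with positive weights $u$, the part $Q_r$ from annotator $r$ has $n_r$ points and total weight $u_r$.

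A classifier $f\in\mathcal F$ maps features to probability vectors. The linear softmax family is $f(x)=\operatorname{softmax}(Wx)$ with $W\in\mathbb R^{K\times d}$. The symbol $\lesssim$ hides constants, which may depend on the coefficient $\lambda$ below. Tildes hide logarithmic factors, which never involve $M$ or $R$.

**End-to-end Training.** Let $\mathcal A$ be a set of column-stochastic $K\times K$ matrices, and let $\rho$ be a regularizer. The cost and the profile loss are

$$c(f,A;x,y)=-\log[Af(x)]_y+\rho(A),$$

$$F_Q(f)=\sum_rF_{Q_r}(f),\qquad F_{Q_r}(f)=\min_{A\in\mathcal A}\sum_{(r,x,y)\in Q_r}u(r,x,y)\,c(f,A;x,y).$$

**Assumption 1.** *The set $\mathcal A$ is a union of $J$ compact convex pieces $\mathcal A_j$. Each contains a matrix $A_j^\circ$ with all entries at least $1/\kappa$. On each piece, $\rho$ is continuous and convex with values in $[0,\kappa]$.*

Unregularized CCEM allows all stochastic matrices and has $\rho=0$, $J=1$ and $\kappa=K$. Trace regularization also has $J=1$.

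Binary volume regularization allows all stochastic matrices and has $\rho(A)=-\lambda\log\det A^\top A$ with $\lambda>0$. The matrix with diagonal entries $3/4$ always costs at most $\Lambda=(2+2\lambda)\log2$. Hence optimal matrices satisfy $|\det A|\ge\xi:=e^{-\Lambda/(2\lambda)}$. The determinant is affine on stochastic $2\times2$ matrices. We may therefore restrict to the two convex pieces $\pm\det A\ge\xi$, and Assumption 1 holds with $J=2$ and $\kappa=\max\{4,\Lambda\}$.

**Lemma 1 (Smoothing).** *Let $0<\varepsilon\le1$, $\eta=\varepsilon/(2\kappa)$ and $L=\log(\kappa/\eta)$.*

*(i) If $A$ and $A'$ lie in one piece, replacing $A$ by $(1-\eta)A+\eta A'$ raises no cost by more than $\varepsilon$.*

*(ii) Restricting to the pieces $(1-\eta)\mathcal A_j+\eta A_j^\circ$ raises $F_Q$ by at most $\varepsilon\sum_ru_r$. On these pieces, the cross-entropy term lies in $[0,L]$ and is $e^L$-Lipschitz in $f(x)$ for the $\ell_1$ norm.*

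*(iii) $F_Q$ is continuous in the values of $f$, including on the boundary of the simplex.*

*Proof.* The increase in (i) is at most $-\log(1-\eta)+\eta\kappa\le\varepsilon$, since $\kappa\ge2$. Part (ii) follows because every entry of a restricted matrix is at least $e^{-L}$. Letting $\varepsilon\to0$ shows that $F_Q$ is a uniform limit of continuous functions. □

### Training Coresets

**Definition 1.** *A positively weighted subset $Q\subseteq P$ is an $\varepsilon$-training coreset if there is $\Delta\in\mathbb R$ such that*

$$|F_Q(f)+\Delta-F_P(f)|\le\varepsilon\quad\text{for all }f\in\mathcal F.\tag{1}$$

Without regularization we have $0\le F_P\le\log K$, so additive error has a fixed scale. Our construction has $\Delta=0$ and total weight one. Our lower bounds allow any offset and any total weight.

**Proposition 1.** *Condition (1) holds if and only if, for every penalty $\Omega:\mathcal F\to[0,\infty]$ that is finite somewhere, every minimizer of $F_Q+\Omega$ is $2\varepsilon$-optimal for $F_P+\Omega$.*

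*Proof.* Condition (1) says that $F_Q-F_P$ has oscillation at most $2\varepsilon$, which gives the forward direction. Conversely, given $f$ and $f'$, choose $\Omega$ to be finite only on $\{f,f'\}$ and to make them tie under $F_Q+\Omega$. Their values of $F_P-F_Q$ then differ by at most $2\varepsilon$. □

**Remark 1.** Suppose that the matrices are part of the query, as in Definition 2 of YLP. Their regularized cost is our binary cost with $\lambda=1$, plus the norm of the logistic parameter $w$. Take $R$ annotators with one annotation each, and set $w=0$. Identity matrices give cost $\log2$ per annotation. Now give the matrix with diagonal $3/4$ to every annotator absent from $Q$. Their costs triple, while the cost of $Q$ does not change. Thus relative error below $1/3$ requires $|Q|>R/2$. Both matrices have eigenvalues at least $1/2$, so Theorem 5 of YLP cannot hold as stated.

## Lower Bound

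In this section $\mathcal F$ is the linear softmax family and $C$ is a sufficiently large absolute constant.

**Theorem 1 (No regularizer).** *Let $K\ge2$, $R\ge1$ and $\varepsilon\le1/2$. Suppose that $\varepsilon\log^5(K/\varepsilon)\le1/C$ and $d\ge C\log(K/\varepsilon)$. There is a dataset with at most $R$ annotators for which every $\varepsilon$-training coreset for unregularized CCEM satisfies*

$$|Q|\gtrsim\frac1{\log^8(K/\varepsilon)}\Big(\frac{dK}{\varepsilon^2}+\frac{K^2}{\varepsilon}\min\Big\{R,\frac{dK}{\varepsilon^2}\Big\}\Big).$$

**Theorem 2 (Volume regularizer).** *Let $K=2$, $R\ge1$ and $\lambda>0$. Suppose that $\varepsilon$ is sufficiently small in terms of $\lambda$ and that $d\ge C\log(1/\varepsilon)$. There is a dataset with at most $R$ annotators for which every $\varepsilon$-training coreset for volume-regularized CCEM satisfies*

$$|Q|\gtrsim\frac1{\log^5(1/\varepsilon)}\Big(\frac{d}{\varepsilon^2}+\frac{1}{\varepsilon^2}\min\Big\{R,\frac{d}{\varepsilon^2}\Big\}\Big).$$

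It suffices to prove each summand on its own dataset. Case (a) below gives the first summand of both theorems. Cases (b) and (c) give the second.

### Halfspaces on the Cube

We use the classical expression of parity through thresholds (see Hajnal et al. 1993). For $g:\{0,1\}^a\to\mathbb R$, write $g(B)=\sum_{z\in B}g(z)$ and $\hat g(w)=\sum_zg(z)(-1)^{w\cdot z}$, and let $\bar g$ be the mean of $g$. For $w,s\in\{0,1\}^a$, define the halfspace

$$B(w,s,\theta)=\Big\{z:\sum_iw_i(z_i\oplus s_i)\ge\theta\Big\}.$$

Its cardinality does not depend on $s$. The empty set and the whole cube also count as halfspaces. Since $(-1)^t=1+2\sum_{\theta=1}^t(-1)^\theta$,

$$(-1)^{w\cdot s}\hat g(w)=\hat g(0)+2\sum_{\theta=1}^{|w|}(-1)^\theta g(B(w,s,\theta)).\tag{2}$$

For $w\ne0$, obtain $s'$ from $s$ by flipping the first coordinate in the support of $w$. Subtracting the two instances of (2) gives

$$|\hat g(w)|\le\sum_{\theta=1}^{|w|}\big|g(B(w,s,\theta))-g(B(w,s',\theta))\big|.\tag{3}$$

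**Lemma 2.** *(i) Some halfspace $B$ has $|g(B)|\ge\|g\|_2/(2a+1)$. (ii) If $a\ge1$, some halfspaces $B,B'$ of equal cardinality have $g(B)-g(B')\ge\|g-\bar g\|_2/a$.*

*Proof.* Parseval's identity gives $\max_w|\hat g(w)|\ge\|g\|_2$ and $\max_{w\ne0}|\hat g(w)|\ge\|g-\bar g\|_2$. Apply (2) and (3). □

Let $K'$ be the largest power of two not exceeding $K$. Let $b=\lceil C_0\log(K/\varepsilon)\rceil$ for a large absolute constant $C_0$, so that in particular $2^b\ge\varepsilon^{-2}$. Put $\zeta=(\varepsilon/K)^2$.

**Lemma 3.** *There are disjoint sets $S_0,\dots,S_{K'-1}\subset\{0,1\}^b$ of equal size with two properties. For every halfspace $B$, the fraction of each $S_y$ in $B$ is within $\zeta$ of $|B|/2^b$. No four distinct points of $\bigcup_yS_y$ sum to zero modulo 2.*

*Proof.* Draw $m=O(b^2/\zeta^2)$ independent uniform points for each set. The cube has $2^{O(b^2)}$ halfspaces, so Hoeffding's inequality gives the first property with probability at least $3/4$. A repeated point or a zero sum of four points occurs with probability at most $2(Km)^42^{-b}$. This is below $1/4$ for large $C_0$. □

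### The Datasets

Put $d'=\lfloor d/(2b+2)\rfloor$. A *group* is a pair $(k,j)$ with $1\le k<K$ and $1\le j\le d'$. We use $\Gamma$ groups and all *triples* $(k,j,z)$ formed by one of these groups and a point $z\in\{0,1\}^a$. The parameters $\Gamma$ and $a\le b$ are chosen in each case.

An annotation is specified by a triple, a point $\omega\in\{0,1\}^b$ and a label $y<K'$. Its feature vector is

$$\big(1,\ \omega,\ \text{the bits of }y,\ y^2,\ y^3,\ y^4,\ k,\ k^2,\ e_j\otimes(1,z)\big).$$

It fits in $\mathbb R^d$. A common rescaling puts all features in the unit ball without changing $\mathcal F$.

Call a hard classifier *realizable* if, on the data, it is the unique maximizer of $K$ linear scores. It is then a limit of softmax classifiers, so (1) applies to it by Lemma 1(iii).

The perfect classifier $f=y$ is realizable. Give each class below $K'$ the negative of its Hamming distance to $y$ as its score, and give any other class the score $-1$. With $A=I$, this classifier has loss zero on every weighted set, under either objective. Hence $|\Delta|\le\varepsilon$, and

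$$|F_Q(f)-F_P(f)|\le2\varepsilon\quad\text{for every softmax or realizable }f.\tag{4}$$

A *region* is a set $E$ of triples that meets every group in a halfspace. Let $f_E$ send an annotation to class $k$ if its label is odd and its triple $(k,j,z)$ lies outside $E$, and to class $0$ otherwise.

This classifier is also realizable. Choose affine functions $h_{k,j}$ with $0<|h_{k,j}|<1$ on the cube, positive exactly outside $E$, and set $h_{k,j}=-1/2$ for unused groups. Give class $0$ the score $0$, and give class $k'\ge1$ the score

$$h_{k',j}(z)-(k-k')^2-\mathbb 1[y\text{ is even}].$$

Without regularization, the profile loss of a hard classifier on $Q_r$ is $u_r$ times the conditional entropy of the label given the class. We write $\phi(s,t)=s\log\frac{s+t}s+t\log\frac{s+t}t$.

### Case (a): Single Annotator

Take $\Gamma=(K-1)d'$ and $a=b$. One annotator supplies two annotations per triple, with $\omega=0$ and labels $0$ and $1$. Let $g$ assign to each triple the weight in $Q$ of its annotation with label $1$, and let $m=|Q|$.

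We have $F_Q(f_E)=\psi(g(E))$ for a concave function $\psi$. Indeed, without regularization $\psi(t)=\phi(q_0,t)$, where $q_0$ is the weight of label $0$. With regularization $K=2$, and $\psi$ is a minimum of affine functions. Likewise, $F_P(f_E)$ depends only on the fraction of triples in $E$, and it tends to zero with that fraction. Fix a constant $i$ such that $F_P(f_E)\le0.2$ whenever the fraction is at most $2^{-i}$.

If $m\ge\Gamma2^{b-i}/4$, we are done. Otherwise, let $E_2$ be the union of the groups containing at most $2m/\Gamma$ points of $Q$. It includes at least half of the groups, so $F_P(f_{E_2})\ge\phi(\frac12,\frac14)>0.4$.

Fix the first $i$ bits of $z$ to obtain a region $E_1\subset E_2$ with $g(E_1)\ge2^{-i}g(E_2)$. By (1), $\psi(g(E_2))-\psi(g(E_1))\ge0.1$. By concavity, every slope of $\psi$ on $[0,g(E_1)]$ is at least $0.1/g(E_2)\gtrsim1/g(E_1)$.

The region $E_1$ consists of one face of the cube in each group of $E_2$. The restriction $g'$ of $g$ to such a face is supported on at most $2m/\Gamma$ points, which is at most half of the face. Taking the inner product with the indicator of the support gives

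$$\|g'-\bar g'\|_2\ge\tfrac12\|g'\|_1\sqrt{\Gamma/(2m)}.$$

A halfspace of a face is a halfspace of the cube. Lemma 2(ii), applied on each face, therefore yields regions $E,E'\subseteq E_1$ with $|E|=|E'|$ and

$$g(E)-g(E')\gtrsim g(E_1)\,b^{-1}\sqrt{\Gamma/m}.$$

The classifiers $f_E$ and $f_{E'}$ have equal losses on $P$, while their losses on $Q$ differ by $\gtrsim b^{-1}\sqrt{\Gamma/m}$. Thus $m\gtrsim\Gamma/(b\varepsilon)^2\gtrsim dK/(b^3\varepsilon^2)$.

### Case (b): Multiple Annotators, No Regularization

Take $\Gamma=\min\{R,(K-1)d'\}$ and $a=\min\{b,\lfloor\log_2(R/\Gamma)\rfloor\}$. The annotators are the $R_0=\Gamma2^a\le R$ triples. Each supplies one annotation with label $y$ for every $y<K'$ and every $\omega\in S_y$.

Let $f_0$ be the constant classifier with class $0$, and put

$$v_r=F_{Q_r}(f_0)-F_{Q_r}(f_\emptyset),$$

with $v_r=0$ for absent annotators. We first show that these numbers must be spread over many annotators.

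**Lemma 4.** *Under either objective, if a set $\mathcal T$ of annotators satisfies $\sum_{r\notin\mathcal T}|v_r|\le1/12$, then $|\mathcal T|\gtrsim b^{-3}\min\{R,dK/\varepsilon^2\}$.*

*Proof.* On $P$, the counterpart of $v_r$ is $v_*/R_0$ for some $v_*\ge\log2$. Put $g(r)=v_r-v_*/R_0$. Since $F_Q(f_E)-F_Q(f_\emptyset)=v(E)$, condition (1) gives $|g(E)|\le2\varepsilon$ for every region $E$.

Apply Lemma 2(i) in each group. Collect the halfspaces with positive sums into one region and the others into a second. This gives

$$\sum_{\text{groups}}\|g|_{\text{group}}\|_2\le4\varepsilon(2b+1).$$

Let $E$ be the union of the groups with at most $2|\mathcal T|/\Gamma$ members of $\mathcal T$. Then $v(E)\ge v_*/2-2\varepsilon\ge3v_*/8$, and so $v(E\cap\mathcal T)\ge v_*/4$. If $|\mathcal T|\le R_0/8$, the Cauchy–Schwarz inequality in each group gives

$$v_*/8\le g(E\cap\mathcal T)\le\sqrt{2|\mathcal T|/\Gamma}\cdot4\varepsilon(2b+1).$$

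Hence $|\mathcal T|\gtrsim\min\{R_0,\Gamma/(b\varepsilon)^2\}$. The claim follows because $R_0\ge\min\{R/2,\Gamma/\varepsilon^2\}$ and $\Gamma\gtrsim\min\{R,dK/b\}$. □

We next show that annotators with few points contribute little. A coreset could try to hide overfitting by using very unequal weights or only a few labels, so the proof must exclude both. All entropies and mutual informations on $Q_r$ are multiplied by $u_r$. Thus $H_r=F_{Q_r}(f_0)$ is the entropy of the label $Y$, and $I_r(f)=H_r-F_{Q_r}(f)$ is its mutual information with a hard classifier $f$.

**Lemma 5.** *Without regularization,*

$$\sum_r\frac{H_r}{1+n_r/K^2}\lesssim b^5\varepsilon.$$

*Proof.* We define nonnegative quantities $X_r$, $X_r'$ and $X_r''$, each summing to $O(\varepsilon)$ over $r$, and bound $H_r$ in terms of them.

Fix $r$. Let label $y$ have weight $q_y$ and $m_y$ points in $Q_r$. Let $y^*$ be a heaviest label, and put $G=u_r-q_{y^*}$. Put $t=\lceil K'/4\rceil$, and let $\tau$ be the $(t+1)$-th largest of the $K'$ label weights.

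*Step 1: unequal weights.* Let $f$ be the softmax of the scores of the perfect classifier multiplied by $\log(K/\varepsilon)$. Set $X_r=F_{Q_r}(f)$. Taking $A=I$ shows that $F_P(f)\le\varepsilon$, so $\sum_rX_r\le3\varepsilon$ by (4).

All outputs of $f$ on the data are at least $\gamma=e^{-O(b^2)}$. Hence $[Af(x')]_y\ge\gamma[Af(x)]_y$ for all $A$ and $y$ and all data points $x,x'$. Let $A$ attain $X_r$, and let $x'$ be the point of label $y^*$ with the smallest cost. Replace all predictions by the constant $Af(x')$. This raises no cost on label $y^*$, and it raises each other cost by at most $\log(1/\gamma)$. Therefore

$$H_r\le X_r+O(b^2)\,G.\tag{5}$$

*Step 2: few labels.* Choose a uniform bit position $i$ of the label. Choose a uniform perfect matching between the labels with bit $i$ equal to $0$ and those with bit $i$ equal to $1$. Let $Y_i$ be this bit of $Y$, and let $\Pi$ be the pair containing $Y$.

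Both are realizable classifiers. For $\Pi$, give the pair $\{y',y''\}$ the score $-(y-y')^2(y-y'')^2$, and give unused classes the score $-1$. Together they determine $Y$, so their mutual information is

$$I(Y_i;\Pi)=I_r(Y_i)+I_r(\Pi)-H_r.$$

Let $X_r'$ be its expectation. The two variables are independent on $P$, so (4) gives $\sum_rX_r'\lesssim\varepsilon$.

Suppose that $K'\ge4$, and let $W_i$ be the weight of the lighter side of bit $i$. Every label except one lies on the lighter side of some bit, so $G\le\sum_iW_i$.

Consider a label $y$ on the lighter side of bit $i$ with $q_y>2\tau$. At most $K'/4$ labels weigh more than $\tau$, so its partner weighs at most $\tau$ with probability at least $1/2$. In that event, the cell of $y$ in the joint table of $(Y_i,\Pi)$ has weight $q_y$, while the product of the marginals gives it at most $(q_y+\tau)W_i/u_r\le3q_y/4$. We use the standard inequalities

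$$\mathrm{KL}(\pi\|\pi')\ge\sum_k\big(\sqrt{\pi_k}-\sqrt{\pi'_k}\big)^2\ge\tfrac12V(\pi,\pi'),\qquad V(\pi,\pi')=\sum_k\frac{(\pi_k-\pi'_k)^2}{\pi_k+\pi'_k}.\tag{6}$$

The cell contributes at least $(1-\sqrt3/2)^2q_y$ to the middle sum, after scaling by $u_r$. The remaining labels on this side weigh at most $K'\tau$ in total. Thus $W_i\lesssim K\tau+\mathbb E[I(Y_i;\Pi)\mid i]$. Summing over $i$ gives

$$G\lesssim b\,(K\tau+X_r').\tag{7}$$

If $K'=2$, then $G=\tau$ and (7) is immediate.

*Step 3: overfitting.* We construct a random realizable classifier $f$ that depends only on $\omega$. Let $\pi_y$ be its class distribution on the points of $Q_r$ with label $y$, and let $\bar\pi$ be its class distribution on all of $Q_r$. Then $I_r(f)=\sum_yq_y\mathrm{KL}(\pi_y\|\bar\pi)$. We claim that every $y\ne y^*$ with $q_y>0$ satisfies

$$\mathbb E\,\mathrm{KL}(\pi_y\|\bar\pi)\gtrsim\frac1{b^2(1+m_y/K)}.\tag{8}$$

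For $K=2$, let $f$ be the indicator of $B=B(w,0,\theta)$, with $w\in\{0,1\}^b$ and $\theta\in\{1,\dots,b\}$ uniform. Let $g$ be the distribution of $\omega$ given label $y$, minus its distribution on $Q_r$. Then $\hat g(0)=0$. Since $q_y\le u_r/2$, the values of $g$ at the points of label $y$ sum to at least $1/2$, so $\|g\|_2^2\ge1/(4m_y)$. Equation (2), Cauchy–Schwarz and Parseval give $\mathbb E\,g(B)^2\ge\|g\|_2^2/(4b^2)$. Pinsker's inequality proves (8).

For $K\ge3$, take a prime $p\in(K/2,K]$. Let $\sigma(\omega)=w_0+\sum_iw_i\omega_i$, with independent coefficients uniform in $\{0,\dots,p-1\}$. Any three distinct cube points are affinely independent over every field, so $h=\sigma\bmod p$ is uniform and 3-wise independent. Let $\nu_y$ and $\bar\nu$ be the counterparts of $\pi_y$ and $\bar\pi$ for $h$. Put

$$Z_k=\sum_{\omega'\text{ of label }y\text{ in }Q_r}\big(\mathbb 1[h(\omega')=k]-1/p\big).$$

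For a point $\omega$ of $Q_r$, the mean of $Z_{h(\omega)}$ is $1-1/p$ if its label is $y$, and $0$ otherwise. In both cases the second moment is at most $1+m_y/p$. Therefore

$$\mathbb E\sum_k(\nu_y-\bar\nu)_kZ_k=\Big(1-\frac1p\Big)\Big(1-\frac{q_y}{u_r}\Big)\ge\frac14,\qquad\mathbb E\sum_k(\nu_y+\bar\nu)_kZ_k^2\le2\Big(1+\frac{m_y}p\Big).$$

By Cauchy–Schwarz, $\mathbb E\,V(\nu_y,\bar\nu)\gtrsim1/(1+m_y/K)$. Merging values cannot increase $V$, so the same bound holds for the distributions of $\sigma$.

Now choose an integer $0\le i<3(b+1)$ uniformly. Let $f$ be $\sigma_i=\sigma-(K-2)i+1$ clipped to $\{0,\dots,K-1\}$. It is realizable with scores $2k\sigma_i-k^2$. Every possible value of $\sigma$ forms one of the classes $1,\dots,K-2$ by itself for some $i$. Hence the sum over $i$ of $V(\pi_y,\bar\pi)$ is at least the value of $V$ for $\sigma$. Together with (6), this proves (8).

Set $X_r''=\mathbb E\,I_r(f)$. Every class of $f$ is a difference of two nested halfspaces. On $P$, Lemma 3 therefore gives

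$$\mathrm{KL}(\pi_y\|\bar\pi)\le\sum_k\frac{(\pi_y-\bar\pi)_k^2}{\bar\pi_k}\le K\|\pi_y-\bar\pi\|_1\le4K^2\zeta\le\varepsilon,$$

where we used $\bar\pi\ge\pi_y/K$. Thus $\sum_rX_r''\lesssim\varepsilon$ by (4).

Apply (8) to the labels ranked $2,\dots,t+1$ by weight. Jensen's inequality and $t\ge K/8$ give

$$X_r''\gtrsim\frac{t\tau}{b^2(1+n_r/(tK))}\gtrsim\frac{K\tau}{b^2(1+n_r/K^2)}.\tag{9}$$

Combining (5), (7) and (9) yields $H_r\lesssim b^5(1+n_r/K^2)(X_r+X_r'+X_r'')$. Divide by $1+n_r/K^2$ and sum over $r$. □

*Proof of Theorem 1.* Let $\mathcal T$ consist of the annotators with $1+n_r/K^2\ge c_1/(b^5\varepsilon)$, where $c_1$ is a small constant. Since $0\le v_r\le H_r$, Lemma 5 gives $\sum_{r\notin\mathcal T}|v_r|\le1/12$. The hypothesis on $\varepsilon$ makes the threshold at least 2, so every member of $\mathcal T$ has $n_r\gtrsim K^2/(b^5\varepsilon)$. Multiplying by the bound of Lemma 4 gives the second summand, and Case (a) gives the first. □

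### Case (c): Multiple Annotators, Volume Regularization

We use the dataset of Case (b) with $K=2$. First we show that a coreset cannot offset overfitting by inflating its weights.

**Lemma 6.** *The total weight $U=\sum_ru_r$ is at most $1+O(\varepsilon)$.*

*Proof.* Suppose that the lighter label has a fraction $q\le1/2$ of the weight of $Q_r$. The classifiers $f\equiv(\frac12,\frac12)$ and $f_0$ have losses $u_r\Psi(q)$ and $u_r\Psi_0(q)$. Maximizing $|\det A|$ for each predicted distribution gives

$$\Psi(q)=\min_{0<p<1}\big[-q\log p-(1-q)\log(1-p)-2\lambda\log(2\min\{p,1-p\})\big],$$

$$\Psi_0(q)=\phi(q,1-q+2\lambda)=\phi(q,1-q)+\int_0^{2\lambda}\log\frac{1+t}{1+t-q}\,dt.$$

The function $\Psi$ is continuous and positive, and $\Psi(q)\ge\phi(q,1-q)$. The subgradient condition at $p=1/2$ shows that $\Psi(q)=\log2$ whenever $q\ge1/2-\lambda$.

The integral is convex in $q$, the entropy $\phi(q,1-q)$ is strictly concave, and both vanish at $0$. Hence $\Psi_0(q)/\phi(q,1-q)$ is strictly increasing on $(0,1/2]$. Let $\mu$ be its value at $1/2$. Then $\chi=\mu\Psi-\Psi_0$ is continuous, positive on $[0,1/2)$ and zero at $1/2$. By compactness, there is a constant $C_\lambda$ with

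$$\log2\le\Psi(q)+C_\lambda\chi(q)\qquad(0\le q\le1/2).$$

Multiply by $u_r$ and sum. The right side becomes a fixed linear combination of two values of $F_Q$. The same combination equals $\log2$ on $P$, where $q=1/2$. Now apply (4). □

**Lemma 7.** *Summing over the annotators present in $Q$, we have $\sum_ru_r/\sqrt{n_r}\lesssim b\varepsilon$.*

*Proof.* Choose uniformly a nonzero $w\in\{0,1\}^b$, a threshold $\theta\in\{1,\dots,|w|\}$ and a shift $s\in\{0,1\}^b$. Let $f$ indicate whether $\omega\in B=B(w,s,\theta)$, and put $\beta=|B|/2^b\in(0,1)$.

Let $\Phi(\beta)\in[0,\Lambda]$ be the profile loss of the distribution in which class $1$ has mass $\beta$ and the label is an independent fair bit. By Lemma 3, the class–label table of each annotator in $P$ is within $2\zeta$ of this distribution in $\ell_1$. Lemma 1(ii) and (4) give

$$F_Q(f)\ge\Phi(\beta)-3\varepsilon-2\zeta L\ge\Phi(\beta)-O(\varepsilon).\tag{10}$$

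Let $A$ be a matrix attaining $\Phi(\beta)$, chosen as a function of $\beta$. Let $\bar A$ be $A$ with its rows exchanged. Write $\alpha_k\in(0,1)$ for the probability of label $1$ in column $k$ of $A$. Since $|\alpha_1-\alpha_0|=|\det A|\ge\xi$, we have $|\operatorname{logit}\alpha_1-\operatorname{logit}\alpha_0|\ge4\xi$.

Fix $r$. The mean of the costs under $A$ and $\bar A$ does not depend on the label. Over the choice of $s$, every point lies in $B$ with probability $\beta$. Hence the mean of the two total costs on $Q_r$ has expectation $u_r\Phi(\beta)$.

Let $g(\omega)$ be the weight of $\omega$ in $Q_r$, with the sign $(-1)^y$ of its label. Half the difference of the two total costs is

$$X(B)=\tfrac12\big[g(B)\operatorname{logit}\alpha_1+g(B^c)\operatorname{logit}\alpha_0\big].$$

Choosing the better matrix gives $\mathbb EF_{Q_r}(f)\le u_r\mathbb E\Phi(\beta)-\mathbb E|X(B)|$.

The set $B'=B(w,s',\theta)$ has the same distribution and the same $\beta$ as $B$. Moreover, $|X(B)-X(B')|\ge2\xi|g(B)-g(B')|$. By (3),

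$$\mathbb E|X(B)|\ge\xi\,\mathbb E|g(B)-g(B')|\ge\frac\xi b\,\mathbb E_{w\ne0}|\hat g(w)|.$$

For $w$ uniform on the whole cube, $\mathbb E\hat g^2=\|g\|_2^2$. The second property in Lemma 3 gives $\mathbb E\hat g^4\le3\|g\|_2^4$. By Hölder's inequality, $\mathbb E|\hat g|\ge\|g\|_2/\sqrt3$. The term $w=0$ contributes at most $2^{-b/2}\|g\|_2$, so $\mathbb E_{w\neq0}|\hat g|\ge\|g\|_2/2\ge u_r/(2\sqrt{n_r})$. Summing over $r$ gives

$$\mathbb EF_Q(f)\le U\,\mathbb E\Phi(\beta)-\frac\xi{2b}\sum_r\frac{u_r}{\sqrt{n_r}}.$$

Compare this with (10) and apply Lemma 6. □

*Proof of Theorem 2.* Let $\mathcal T=\{r:\sqrt{n_r}\ge c_1/(b\varepsilon)\}$, where $c_1$ is small in terms of $\lambda$. Since $|v_r|\le\Lambda u_r$, Lemma 7 gives $\sum_{r\notin\mathcal T}|v_r|\le1/12$. By Lemma 4, there are $\gtrsim b^{-3}\min\{R,d/\varepsilon^2\}$ annotators with $n_r\gtrsim(b\varepsilon)^{-2}$. Case (a) gives the other summand. □

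## Coresets by Two-Stage Sampling

### Main Results

The upper bound uses only a covering property of the classifier family.

**Assumption 2 (Dimension $D\ge1$).** *For any $m\ge1$ inputs and any $\gamma\in(0,1]$, the family $\mathcal F$ has a subset of size at most $(Km/\gamma)^D$ with the following property. Every $f\in\mathcal F$ is within $\ell_1$ distance $\gamma$ of one member at all $m$ inputs.*

**Remark 2.** Linear softmax classifiers have $D=O(dK)$, with no bound on $W$ or $x$. Consider the hyperplanes $(W_k-W_l)\cdot x_i=t$, where $t$ ranges over the multiples of $\gamma$ with $|t|\le1+\log(K/\gamma)$. They cut $\mathbb R^{dK}$ into $(Km/\gamma)^{O(dK)}$ cells. Within a cell, the ratio of each output to the largest one either stays below $\gamma/K$ or is fixed up to a factor $e^\gamma$. Hence the outputs vary by $O(\gamma)$.

A neural network with parameters in $[-1,1]^N$, whose output is $L_0$-Lipschitz in them for the sup norm, has $D=O(N\log(2+L_0))$ by a grid argument.

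> **Algorithm 1: Two-Stage Sampling.**
>
> **Input:** Annotations $P$ and integers $T,n$.
> **Output:** A weighted subset $Q$ of total weight one.
>
> 1. Draw $T$ annotations independently and uniformly. Let $T_r$ count those of annotator $r$.
> 2. For each $r$ with $T_r>0$, draw $n+T_r$ fresh annotations independently and uniformly from that annotator.
> 3. Give each fresh draw the weight $T_r/(T(n+T_r))$, add the weights of repeated draws, and return them.

**Theorem 3 (Coreset).** *Suppose that Assumptions 1 and 2 hold. Let $\varepsilon,\delta\in(0,1/2]$ and $\ell=\log\big(D\kappa\log(2J/\delta)/\varepsilon\big)$. There are*

$$T=O\Big(\frac{\ell^2(D\ell+\log(1/\delta))}{\varepsilon^2}\Big),\qquad n=O\Big(\frac{K^2\ell}\varepsilon+\frac{\ell^2\log J}{\varepsilon^2}\Big)$$

*such that, for every dataset, Algorithm 1 returns at most $T+n\min\{R,T\}$ annotations and satisfies $\sup_f|F_Q(f)-F_P(f)|\le\varepsilon$ with probability at least $1-\delta$.*

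The second term of $n$ vanishes when $J=1$. Taking $D=O(dK)$, and $J=1$ or $J=2$, gives our main conclusion.

**Corollary 1 (Optimal size).** *In the ranges of Theorems 1 and 2, the worst-case size of a smallest $\varepsilon$-training coreset is given by Table 1, up to factors polylogarithmic in $dK/\varepsilon$.*

By Theorem 3, a classifier that minimizes CCEM on $Q$ is $2\varepsilon$-optimal on $P$. Given this classifier, the optimal matrix of any annotator can be found separately by solving $J$ convex programs.

**Corollary 2 (Relative error).** *Consider the regularized cost of YLP, with $K=2$, $\lambda=1$, $\|x\|_2\le1$ and the added term $\|w\|_2$. A subset of $\tilde O(d/\varepsilon^4)$ annotations preserves its profile loss up to a factor $1\pm\varepsilon$ for all $w\in\mathbb R^d$. If the matrices are restricted to $\det A\ge\xi_0$ for a fixed $\xi_0\in(0,1)$, then $\tilde O(d/\varepsilon^3)$ annotations suffice.*

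Thus the exponent 4 in Theorem 2 depends on allowing both signs of $\det A$, that is, on allowing annotators who systematically reverse the labels.

### Proofs of Main Results

Restrict the matrices as in Lemma 1(ii). This changes $F_P$ and $F_Q$ by at most $\varepsilon$. It suffices to obtain error $O(\varepsilon)$ and then rescale $\varepsilon$. For a finitely supported distribution $\mu$ on pairs $(x,y)$, let $G(\mu,f)$ be the minimum of $\mathbb E_\mu c(f,A;x,y)$ over the restricted matrices.

**Lemma 8 (Bias).** *Let $\hat\mu$ be the empirical distribution of $n$ independent draws from $\mu$. For every $f$,*

$$0\le G(\mu,f)-\mathbb EG(\hat\mu,f)\le\frac{\log(eJ)+K^2\log(2\kappa n)}n+L\sqrt{\frac{\log J}{2n}}.$$

*Proof.* The first inequality follows by using the optimal matrix for $\mu$ on the sample.

For the second, abbreviate the cost to $c(A)$, and let $A_j$ minimize $\mathbb E_\mu c$ on the $j$-th restricted piece. Take $A$ in this piece and put $t=\rho(A)-\rho(A_j)$. Along the segment from $A_j$ to $A$, bound $\rho$ by its chord and differentiate at $A_j$. Optimality gives

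$$\mathbb E_\mu\frac{[Af(x)]_y}{[A_jf(x)]_y}\le1+t\le e^t.$$

Equivalently, $\mathbb E_\mu e^{c(A_j)-c(A)}\le1$. Let $S_j(A)$ be the sum of $c(A_j)-c(A)$ over the sample. Let $\nu$ be the normalized volume on the piece, within its affine hull. By independence, $\mathbb E\int e^{S_j}d\nu\le1$.

Shrink the piece by the factor $1/(2\kappa n)$ about a maximizer of $S_j$. The resulting set has measure at least $(2\kappa n)^{-K^2}$. On it, $S_j\ge\max S_j-1$, by Lemma 1(i) with error $1/n$. Hence $\mathbb Ee^{\max S_j}\le e(2\kappa n)^{K^2}$, and Jensen's inequality gives

$$\mathbb E\max_j\max_AS_j(A)\le\log(eJ)+K^2\log(2\kappa n).$$

Finally,

$$G(\mu,f)-G(\hat\mu,f)\le\max_j(\mathbb E_\mu-\mathbb E_{\hat\mu})c(A_j)+\frac1n\max_j\max_AS_j(A).$$

Each $c(A_j)$ ranges over an interval of length $L$. By Hoeffding's lemma, the first term has expectation at most $L\sqrt{\log J/(2n)}$. □

We use the bounded differences inequality (McDiarmid 1989). If a function $X$ of independent variables changes by at most $b_i$ when the $i$-th variable changes, then $\mathbb Ee^{t(X-\mathbb EX)}\le\exp(t^2\sum_ib_i^2/8)$ for all real $t$. The next lemma combines it with the usual symmetrization argument.

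**Lemma 9 (Uniform deviation).** *Let $Z=(Z_i)$ be finitely many independent, finitely valued variables. Suppose that each $\Psi_f(Z)$ changes by at most $b_i$ when $Z_i$ changes, and put $\sigma^2=\sum_ib_i^2$. Suppose also that for every pair of outcomes $z,z'$ there are $N$ classifiers whose functions form a $\gamma$-cover of $\{\Psi_f\}$ in the sup norm on $\prod_i\{z_i,z_i'\}$. Then, with probability at least $1-\delta$,*

$$\sup_f|\Psi_f-\mathbb E\Psi_f|\le2\gamma+3\sigma\sqrt{\log(2N/\delta)}.$$

*Proof.* The expected supremum is at most $\mathbb E\sup_f|\Psi_f(Z)-\Psi_f(Z')|$, where $Z'$ is an independent copy. Condition on both samples and swap their coordinates independently at random.

For each $f$, the difference changes sign when all swaps are reversed, so it has mean zero. It has bounded differences $2b_i$. Passing to the cover bounds the expected supremum by $2\gamma+\sigma\sqrt{2\log(2N)}$. The original supremum has bounded differences $b_i$, so it exceeds its mean by more than $\sigma\sqrt{\log(1/\delta)/2}$ with probability at most $\delta$. □

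*Proof of Theorem 3.* Choose $n$ so that the bound of Lemma 8 is at most $\varepsilon$ for all sample sizes at least $n$. Let $\mu_r$ be uniform on the annotations of $r$, and let $\hat\mu_r$ be the empirical distribution of its fresh draws. Put

$$\tilde F(f)=\sum_r\frac{T_r}TG(\mu_r,f),\qquad\text{and note that}\qquad F_Q(f)=\sum_r\frac{T_r}TG(\hat\mu_r,f).$$

*Second stage.* Condition on the counts $T_r$. By Lemma 8, $|\mathbb EF_Q(f)-\tilde F(f)|\le\varepsilon$. The bounded differences of $F_Q(f)$ satisfy

$$\sigma^2=\sum_r\frac{L^2T_r^2}{T^2(n+T_r)}\le\frac{L^2}T.$$

Two outcomes contain at most $2T(n+1)$ inputs. Assumption 2 at scale $\varepsilon e^{-L}$ supplies the cover in Lemma 9, with $\gamma=\varepsilon$ and $\log N=O(D\ell)$. For the stated $T$, we obtain $\sup_f|F_Q-\tilde F|=O(\varepsilon)$ with probability at least $1-\delta/2$.

*First stage.* The function $\tilde F(f)$ is an average over $T$ independent annotators, and its mean is $F_P(f)$. All values of $G$ lie in $[\min\rho,\min\rho+L]$, with the minimum taken over the restricted matrices. So again $\sigma^2\le L^2/T$.

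We need a cover whose size does not depend on $M$. Apply Lemmas 8 and 9 to a single annotator. They show that there exists a distribution $\nu_r$, supported on $e^{O(\ell)}$ points, with

$$\sup_f|G(\mu_r,f)-G(\nu_r,f)|\le4\varepsilon.$$

Two outcomes of the first stage involve at most $2T$ annotators. Cover $\mathcal F$ at scale $\varepsilon e^{-L}$ on the supports of their distributions $\nu_r$. This verifies the hypothesis of Lemma 9 with $\gamma=9\varepsilon$ and $\log N=O(D\ell)$. Hence $\sup_f|\tilde F-F_P|=O(\varepsilon)$ with probability at least $1-\delta/2$.

The two estimates prove the error bound. The size is at most $\sum_{r:T_r>0}(n+T_r)\le T+n\min\{R,T\}$. □

*Proof of Corollary 2.* The total weight is one, so the norm term is preserved exactly. Let $s=|\det A|$ and $m=\min_kf_k(x)\le1/2$. The two entries of each row of $A$ differ by $s$, so

$$s^2[Af(x)]_y\le s^2(1-sm)\le1-m.$$

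Thus every cost, including the norm term, is at least $\log(1+e^{-|w^\top x|})+\|w\|_2\ge\log2$. Apply Theorem 3 with additive error $\varepsilon\log2$, using $J=2$ for the first claim and $J=1$ for the second. □

## Conclusion

We determined, up to logarithmic factors, how many annotations are needed to preserve the CCEM profile loss of a linear classifier. (1) Coresets of size independent of the crowd exist without regularization. (2) Fitting one matrix per annotator forces the exponent 3 in $1/\varepsilon$, whatever points and positive weights are chosen. (3) Binary volume regularization raises this exponent to 4, unless the sign of the determinant is prescribed. The optimal size in constant dimension, and the sharp dependence on $K$ under volume regularization, remain open.

## References

Alishahi, M.; Munteanu, A.; Omlor, S.; and Phillips, J. M. 2026. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726.

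Alishahi, M.; and Phillips, J. M. 2024. No dimensional sampling coresets for classification. In *ICML*.

Blum, A.; and Kalai, A. 1999. Universal portfolios with and without transaction costs. *Machine Learning*, 35.

Feldman, D.; Schmidt, M.; and Sohler, C. 2013. Turning big data into tiny data: constant-size coresets for k-means, PCA and projective clustering. In *SODA*.

Hajnal, A.; Maass, W.; Pudlák, P.; Szegedy, M.; and Turán, G. 1993. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46.

Hu, Y.; Chen, X.; and He, N. 2020. Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM Journal on Optimization*, 30. arXiv:1905.11957.

Huang, L.; Sudhir, K.; and Vishnoi, N. K. 2020. Coresets for regressions with panel data. In *NeurIPS*. arXiv:2011.00981.

Ibrahim, S.; Nguyen, T.; and Fu, X. 2023. Deep learning from crowdsourced labels: Coupled cross-entropy minimization, identifiability, and regularization. In *ICLR*.

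McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*.

Neyman, J.; and Scott, E. L. 1948. Consistent estimates based on partially consistent observations. *Econometrica*, 16.

Rodrigues, F.; and Pereira, F. C. 2018. Deep learning from crowds. In *AAAI*.

Tanno, R.; Saeedi, A.; Sankaranarayanan, S.; Alexander, D. C.; and Silberman, N. 2019. Learning from noisy labels by regularized estimation of annotator confusion. In *CVPR*.

Tolochinsky, E.; Jubran, I.; and Feldman, D. 2022. Generic coreset for scalable learning of monotonic kernels: Logistic regression, sigmoid and more. In *ICML*.

van Erven, T.; Grünwald, P. D.; Mehta, N. A.; Reid, M. D.; and Williamson, R. C. 2015. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16.

Yang, H.; Li, Z.; and Pedrycz, W. On coresets for end-to-end learning from crowds.
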